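# Domains of attraction of clustered Archimax copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered Archimax copulas join several Archimax copulas through dependent radial variables. Chatelain, Perreault, Fougères and Nešlehová derived their extreme-value attractor under sufficient conditions on the radial vector and left a boundary case as a conjecture. This paper gives necessary and sufficient conditions. Suppose that no cluster consists of copies of a single variable. Then an attractor exists if and only if each generator $\psi_k$ is such that $1-\psi_k$ varies regularly at the origin, and the radial survival copula of the clusters with index below one has an attractor itself. The conjecture follows. The limiting stable tail dependence function is nested, and the radial one is recovered from it by an explicit differential operator. The models that approach their attractor at a polynomial rate are also characterized.

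## 1. Introduction

Archimax copulas, due to Capéraà, Fougères and Genest (2000) and extended to any dimension by Charpentier et al. (2014), describe an extreme-value dependence structure distorted by a random scale. Chatelain et al. (2025), hereafter CPFN, give each of several groups of variables its own scale. Their clustered Archimax copula is the survival copula of
$$\boldsymbol X=(R_1\boldsymbol S_1,\dots,R_K\boldsymbol S_K),$$
where the $\boldsymbol S_k$ are independent and the radial variables $R_k$ may be dependent.

The main result of CPFN, their Theorem 4.1, identifies the extreme-value attractor of this copula under two hypotheses. First, each $1/R_k$ has either a regularly varying tail with index in $(0,1)$ or a finite moment of order above one. Second, the whole vector $1/\boldsymbol R$ lies in a maximum domain of attraction. Their Conjecture C.1 predicts the attractor when tails of index one with infinite mean are also allowed. All references to CPFN are to the arXiv version.

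Several related results are known. For one cluster, regular variation with positive index is sufficient for attraction (Charpentier et al., 2014, Proposition 6.1), and Bücher, Volgushev and Zou (2019) give sufficient second-order conditions. Larsson and Nešlehová (2011) relate the regular variation of a generator to that of its radial variable. Engelke, Opitz and Wadsworth (2019) treat bivariate vectors with a single random scale, including some cases of equal tail indices. Jacobsen et al. (2009) and Damek et al. (2014) deduce regular variation of a factor from that of a product, for a common positive index and under moment and Mellin transform conditions. These converses start from a regularly varying product. Attraction of a copula carries no direct information about the margins of $\boldsymbol X$, so here their regular variation must itself be proved.

This paper replaces the hypotheses of CPFN by weaker ones and shows that these are necessary as soon as no cluster is comonotone (Theorem 4.1). The result proves the conjecture. It also covers slowly varying radial tails and radial variables that belong to no domain of attraction. Theorem 4.2 then gives a necessary and sufficient condition for convergence at a polynomial rate.

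Sections 2 and 3 set up the notation and the model. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. All proofs of the numbered results are in Appendix A.

## 2. Preliminaries

Operations on vectors are componentwise, $\boldsymbol e_i$ is the $i$th unit vector, and $\mathbb R_+=[0,\infty)$. For $f:\mathbb R_+^m\to\mathbb R$, let $\|f\|=\sup_{[0,1]^m}|f|$. Regular variation is taken at the origin unless it refers to a tail: $h\in\mathcal R_\rho$ means that $h(cs)/h(s)\to c^\rho$ as $s\downarrow0$ for all $c>0$. This convergence is locally uniform in $c$ (Bingham, Goldie and Teugels, 1987).

A stable tail dependence function (stdf) is a map $\ell(\boldsymbol x)=\mathrm E\max_i x_iW_i$ on $\mathbb R_+^m$, where the $W_i$ are nonnegative with mean one. Write $\ell_\vee(\boldsymbol x)=\max_ix_i$. For $m=2$, the stdfs are the convex, positively homogeneous functions lying between $\max(x_1,x_2)$ and $x_1+x_2$.

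For a copula $D$, a vector $\boldsymbol U\sim D$ and $t>0$, put
$$L_t^D(\boldsymbol x)=t^{-1}\Pr(1-U_i\le tx_i\text{ for some }i)=t^{-1}[1-D\{(1-t\boldsymbol x)_+\}].$$
This function is nondecreasing and vanishes at the origin. For $a>0$, it satisfies
$$|L_t^D(\boldsymbol x)-L_t^D(\boldsymbol y)|\le\sum_i|x_i-y_i|,\qquad L_t^D(a\boldsymbol x)=aL_{at}^D(\boldsymbol x).\tag{2.1}$$
The copula $D$ lies in the domain of attraction of an extreme-value copula if and only if $L_t^D$ converges pointwise as $t\downarrow0$. The limit $L$ is then the stdf of that copula (Gudendorf and Segers, 2010). We say that $D$ *has attractor* $L$. By (2.1), the convergence is locally uniform.

An Archimedean generator $\psi$ is $m$-monotone, $m\ge2$, if and only if
$$\psi(s)=\mathrm E(1-s/R)_+^{m-1}\tag{2.2}$$
for a positive random variable $R$, whose law is then unique (McNeil and Nešlehová, 2009). For any $m$-variate stdf $\ell$, the function $\{1-\ell(\boldsymbol s)\}_+^{m-1}$ is the survival function of a vector $\boldsymbol S$ with $\mathrm{Beta}(1,m-1)$ margins. If $R$ and $\boldsymbol S$ are independent, the survival copula of $R\boldsymbol S$ is the Archimax copula
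$$C_{\psi,\ell}(\boldsymbol u)=\psi[\ell\{\phi(u_1),\dots,\phi(u_m)\}],$$
where $\phi$ is the inverse of $\psi$ (Charpentier et al., 2014).

## 3. Model specification and notation

The following model is that of CPFN. There are $K$ clusters, of sizes $d_k\ge2$, and $d=d_1+\dots+d_K$.

**Definition 3.1.** For each $k$, let $\psi_k$ be a $d_k$-monotone generator, $F_k$ the distribution function attached to it by (2.2), and $\ell_k$ a $d_k$-variate stdf. Let $Q$ be a $K$-variate copula. Take independent vectors $\boldsymbol T,\boldsymbol S_1,\dots,\boldsymbol S_K$, where $\boldsymbol T\sim Q$ and $\boldsymbol S_k$ has survival function $(1-\ell_k)_+^{d_k-1}$. Set
$$R_k=F_k^{\leftarrow}(T_k),\qquad X_{ki}=R_kS_{ki},\qquad U_{ki}=\psi_k(X_{ki}),$$
where $F_k^\leftarrow$ is the quantile function. The clustered Archimax copula $C$ is the distribution function of $\boldsymbol U$.

Write $Z_k=S_{k1}$, $h_k=1-\psi_k$, and $q_k(v)=\phi_k(1-v)$ for $v\in[0,1)$. Then $h_k$ is the distribution function of each $X_{ki}$, and $q_k$ is its inverse. By (2.2), $h_k$ is concave. Hence, for $c,s>0$,
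$$h_k(s)=\mathrm EF_k(s/Z_k),\qquad \min(1,c)\le\frac{h_k(cs)}{h_k(s)}\le\max(1,c).\tag{3.1}$$

Cluster $k$ has copula $C_k=C_{\psi_k,\ell_k}$. It is called *comonotone* if $\ell_k=\ell_\vee$, which means that its components are almost surely equal. Let $C_0$ be the copula of $(U_{11},\dots,U_{K1})$.

**Proposition 3.1.** *For all $\boldsymbol u\in[0,1]^d$, one has $C(\boldsymbol u)=C_0\{C_1(\boldsymbol u_1),\dots,C_K(\boldsymbol u_K)\}$. Consequently,*
$$L_t^C(\boldsymbol x)=L_t^{C_0}\{L_t^{C_1}(\boldsymbol x_1),\dots,L_t^{C_K}(\boldsymbol x_K)\}.\tag{3.2}$$

Nested forms for frailty-based Archimax models are discussed by Hofert, Huser and Prasad (2018).

## 4. Extremal properties

Two conditions govern the existence of an attractor. The first involves only the generators.

**Assumption 4.1.** For every $k$, $h_k\in\mathcal R_{\rho_k}$ for some $\rho_k\in[0,1]$.

Under this assumption, let $\mathcal D=\{k:\rho_k<1\}$ and
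$$M_t(\boldsymbol y)=t^{-1}\Pr(T_k\le ty_k\text{ for some }k\in\mathcal D),\qquad\boldsymbol y\in\mathbb R_+^{\mathcal D}.$$
The second condition involves only the margin of $Q$ indexed by $\mathcal D$.

**Assumption 4.2.** The copula of $(1-T_k)_{k\in\mathcal D}$ has an attractor $M$, that is, $M_t\to M$ pointwise as $t\downarrow0$.

This holds automatically when $|\mathcal D|\le1$, with $M=0$ if $\mathcal D$ is empty. Define
$$\beta_k=\prod_{j=1}^{d_k-1}\Big(1-\frac{\rho_k}j\Big),\qquad A_k=\beta_kZ_k^{-\rho_k},\qquad \boldsymbol A=(A_k)_{k\in\mathcal D}.$$
The Beta integral gives
$$\mathrm EZ_k^a=\prod_{j=1}^{d_k-1}(1+a/j)^{-1},\qquad a>-1.\tag{4.1}$$
Thus $\mathrm EA_k=1$ for $k\in\mathcal D$, while $A_k=0$ for $k\notin\mathcal D$. Finally, let $\ell_k^*(\boldsymbol x_k)=\{\ell_k(\boldsymbol x_k^{1/\rho_k})\}^{\rho_k}$ if $\rho_k>0$, and $\ell_k^*=\ell_\vee$ if $\rho_k=0$.

**Theorem 4.1.** *A clustered Archimax copula with no comonotone cluster has an attractor if and only if Assumptions 4.1 and 4.2 hold. More precisely, the following statements are true for every clustered Archimax copula $C$.*

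*(a) Under Assumptions 4.1 and 4.2, $C$ has attractor*
$$L(\boldsymbol x)=L_0\big[\{\ell_k^*(\boldsymbol x_k)\}_{k\in\mathcal D}\big]+\sum_{k\notin\mathcal D}\ell_k(\boldsymbol x_k),\qquad L_0(\boldsymbol y)=\mathrm EM(\boldsymbol y\boldsymbol A).\tag{4.2}$$

*(b) Suppose that $C$ has an attractor. For every cluster $k$ that is not comonotone, $h_k\in\mathcal R_{\rho_k}$ for some $\rho_k\in[0,1]$. Moreover, if Assumption 4.1 holds, then so does Assumption 4.2.*

*(c) In (a), $M$ is determined by $L_0$ and the indices. In the sense of distributions on $(0,\infty)^{\mathcal D}$,*
$$M\{(\beta_ky_k)_{k\in\mathcal D}\}=\prod_{k\in\mathcal D}\prod_{j=1}^{d_k-1}\Big(1-\frac{\rho_k}j\,y_k\frac\partial{\partial y_k}\Big)L_0(\boldsymbol y).\tag{4.3}$$

The speed of convergence controls the bias of estimators of $L$. It admits a characterization of the same kind.

**Theorem 4.2.** *Suppose that $C$ has no comonotone cluster and has attractor $L$. Then $\|L_t^C-L\|=O(t^\epsilon)$ as $t\downarrow0$ for some $\epsilon>0$ if and only if, for some $\delta>0$,*

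*(i) $h_k(2s)/h_k(s)=2^{\rho_k}+O\{h_k(s)^\delta\}$ as $s\downarrow0$, for every $k$; and*

*(ii) $\|M_t-M\|=O(t^\delta)$ as $t\downarrow0$.*

*When $\rho_k>0$, the condition in (i) means that $h_k(s)=a_ks^{\rho_k}\{1+O(s^{\rho_k\delta})\}$ for some $a_k\in(0,\infty)$.*

The next corollary contains both Theorem 4.1 and Conjecture C.1 of CPFN. Here $\mathcal M(\Phi_\rho)$ is the Fréchet domain of attraction with index $\rho$.

**Corollary 4.1.** *Suppose that $\{1,\dots,K\}=\mathcal D_1\cup\mathcal D_2\cup\mathcal D_3$, where*

- *$1/R_k\in\mathcal M(\Phi_{\rho_k})$ with $\rho_k\in(0,1)$ for $k\in\mathcal D_1$;*
- *$\mathrm E(1/R_k)<\infty$ for $k\in\mathcal D_2$;*
- *$1/R_k\in\mathcal M(\Phi_1)$ and $\mathrm E(1/R_k)=\infty$ for $k\in\mathcal D_3$.*

*Suppose also that $(1/R_k)_{k\in\mathcal D_1}$ is in a maximum domain of attraction with stdf $\mathrm E\max_ky_kW_k$, where $\boldsymbol W$ is independent of the $\boldsymbol S_k$. Then $1/\boldsymbol X$ is in a maximum domain of attraction. The limit has margins $\Phi_{\rho_k}$ on $\mathcal D_1$ and $\Phi_1$ elsewhere, and its stdf is*
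$$\mathrm E\Big(\max_{k\in\mathcal D_1,\ i\le d_k}\frac{x_{ki}W_k}{b_kS_{ki}^{\rho_k}}\Big)+\sum_{k\in\mathcal D_2\cup\mathcal D_3}\ell_k(\boldsymbol x_k),\qquad b_k=\mathrm EZ_k^{-\rho_k}.$$

Corollary 4.2 of CPFN implies that the tail dependence coefficient between two clusters is at most the radial one. Its exact range is as follows.

**Corollary 4.2.** *Under Assumptions 4.1 and 4.2, let $k\ne l$ belong to $\mathcal D$. Let $\lambda$ be the upper tail dependence coefficient of $(U_{ki},U_{lj})$, and let $\lambda_R=2-M(\boldsymbol e_k+\boldsymbol e_l)$. Then*
$$\lambda_R\,\mathrm E\min(A_k,A_l)\le\lambda\le\max_{0\le w\le1}\mathrm E\min\big[A_k,A_l,\lambda_R\{wA_k+(1-w)A_l\}\big].$$
*For given generators and $\lambda_R$, every value in this interval is attained by some $Q$.*

Asymptotic independence between clusters can be decided without either assumption.

**Proposition 4.1.** *For any clustered Archimax copula and any $k\ne l$, one has $\Pr(U_{ki}>1-t,U_{lj}>1-t)=o(t)$ as $t\downarrow 0$ if and only if*
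$$\Pr\{R_k\le q_k(t),R_l\le q_l(t)\}=o(t).$$
*This holds whenever $h_k\in\mathcal R_1$, regardless of $\psi_l$ and $Q$.*

## 5. Insights into modeling

**Example 5.1 (Clayton and Joe generators).** For these families, $h(s)=as^\rho\{1+O(s)\}$, with $\rho=1$ and $\rho=1/\theta$ respectively. Condition (i) of Theorem 4.2 therefore holds. If the radial survival copula is an extreme-value copula, then $\|M_t-M\|=O(t)$. Such models, which include Model B of CPFN, converge at a polynomial rate.

**Example 5.2 (Boundary case).** Let $d_1=d_2=2$, and let $R_1=R_2$ be uniform on $(0,1)$. Then $h_k(s)=s(1-\log s)$ for $s\le1$. With $t=h_k(s)$,
$$\Pr(U_{21}>1-t\mid U_{11}>1-t)=\frac{\mathrm E\{\min(1,s/R_1)^2\}}{t}=\frac{2-s}{1-\log s}\sim\frac2{\log(1/t)}.$$
The clusters are asymptotically independent, but the convergence is only logarithmic.

If instead $\Pr(R_k=2^{-n})=2^{-n}$ for $n\ge1$, then $h_k(s)=s\log_2(1/s)+O(s)$, and Theorem 4.1 applies with $\rho_k=1$. Here $1/R_k$ has infinite mean and is in no domain of attraction, so this case is outside the conjecture as well.

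**Example 5.3 (Index zero).** Let $F_k(r)=1/\log(e/r)$ for $0<r\le1$ and all $k$. Since $F_k(s/Z_k)/F_k(s)\le1-\log Z_k$, dominated convergence gives $h_k\sim F_k\in\mathcal R_0$. Hence $A_k=1$. Under Assumption 4.2, $L(\boldsymbol x)=M(\max_ix_{1i},\dots,\max_ix_{Ki})$, and the radial tail dependence passes to the clusters without loss.

**Example 5.4 (Comonotone clusters).** Let
$$g(s)=\sum_{n\in\mathbb Z}2^{-n/2}(1-e^{-2^ns}).$$
This is the Laplace exponent of a subordinator, and $g(2s)=\sqrt2\,g(s)$. Its Lévy measure is discrete, so $g(s)/\sqrt s$ is a nonconstant periodic function of $\log s$. Thus $\psi=\exp(-\sqrt g)$ is a completely monotone generator for which $1-\psi$ is not regularly varying. By Theorem 4.1, using $\psi$ in a single cluster that is not comonotone rules out an attractor.

Now evaluate two independent copies of the subordinator at a common independent time with Laplace transform $e^{-\sqrt s}$, and call the results $V_1,V_2$. Take $d_1=d_2=2$ and $R_k=\Gamma_k/V_k$, where the $\Gamma_k$ are further independent $\mathrm{Gamma}(2,1)$ variables. As $\Gamma_kZ_k$ is standard exponential,
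$$\Pr(R_1Z_1>s_1,R_2Z_2>s_2)=\exp[-\{g(s_1)+g(s_2)\}^{1/2}].$$
So $\psi_1=\psi_2=\psi$, and $C_0$ is the Gumbel copula with parameter $2$. If $\ell_1=\ell_2=\ell_\vee$, Proposition 3.1 shows that $C$ is an extreme-value copula with dependent clusters, although Assumption 4.1 fails. The equivalence in Theorem 4.1 therefore cannot be extended to comonotone clusters.

## 6. Discussion

Formula (4.2) accounts for every attractor of a clustered Archimax copula without comonotone clusters. The index $\rho_k$ determines the role of cluster $k$. A cluster with index one is asymptotically independent of all the others. The remaining clusters inherit the radial tail dependence through an invertible transformation.

Theorem 4.2 does not identify the best exponent $\epsilon$ for a given $\delta$. For a single cluster, Lemma A.3 shows that the two exponents agree. For several clusters the proof loses a factor in each direction, and the sharp relation remains open.

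## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* 10, 323–331.

Bücher, A., Volgushev, S. and Zou, N. (2019). On second order conditions in the multivariate block maxima and peak over threshold method. *J. Multivariate Anal.* 173, 604–619.

Capéraà, P., Fougères, A.-L. and Genest, C. (2000). Bivariate distributions with given extreme value attractor. *J. Multivariate Anal.* 72, 30–49.

Charpentier, A., Fougères, A.-L., Genest, C. and Nešlehová, J. G. (2014). Multivariate Archimax copulas. *J. Multivariate Anal.* 126, 118–136.

Chatelain, S., Perreault, S., Fougères, A.-L. and Nešlehová, J. G. (2025). Clustered Archimax copulas. *Electron. J. Stat.* 19, 314–360. arXiv:2210.15622 (2022).

Damek, E., Mikosch, T., Rosiński, J. and Samorodnitsky, G. (2014). General inverse problems for regular variation. *J. Appl. Probab.* 51A, 229–248.

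Embrechts, P. and Goldie, C. M. (1980). On closure and factorization properties of subexponential and related distributions. *J. Austral. Math. Soc. Ser. A* 29, 243–256.

Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. *Extremes* 22, 623–666.

Gudendorf, G. and Segers, J. (2010). Extreme-value copulas. In *Copula Theory and Its Applications*, 127–145. Springer.

Hofert, M., Huser, R. and Prasad, A. (2018). Hierarchical Archimax copulas. *J. Multivariate Anal.* 167, 195–211.

Jacobsen, M., Mikosch, T., Rosiński, J. and Samorodnitsky, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for σ-finite measures and identification of stable laws. *Ann. Appl. Probab.* 19, 210–242.

Larsson, M. and Nešlehová, J. (2011). Extremal behavior of Archimedean copulas. *Adv. in Appl. Probab.* 43, 195–216.

McNeil, A. J. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* 37, 3059–3097.

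## Appendix A. Proofs of Sections 3 and 4

### A.1. Auxiliary results

**Proof of Proposition 3.1.** For $\boldsymbol u\in(0,1]^d$, put $s_k=\ell_k\{\phi_k(\boldsymbol u_k)\}$. Conditioning on $\boldsymbol R$ gives
$$C(\boldsymbol u)=\Pr\{X_{ki}>\phi_k(u_{ki})\text{ for all }k,i\}=\mathrm E\prod_k(1-s_k/R_k)_+^{d_k-1}=\Pr(R_kZ_k>s_k\text{ for all }k).$$
The last term equals $C_0\{\psi_1(s_1),\dots,\psi_K(s_K)\}$, and $\psi_k(s_k)=C_k(\boldsymbol u_k)$. The identity extends to $[0,1]^d$ by continuity. Taking $\boldsymbol u=(1-t\boldsymbol x)_+$ yields (3.2). ∎

The first lemma undoes the mixing by the Beta variables. Part (i) is a multivariate weak form, in logarithmic coordinates, of the Williamson inversion used by McNeil and Nešlehová (2009). Let $Y_{kj}$ be independent standard exponential variables. By (4.1),
$$-\log Z_k\overset{d}{=}\sum_{j=1}^{d_k-1}Y_{kj}/j.\tag{A.1}$$

**Lemma A.1.** *For $k=1,\dots,m$, let $\xi_k=\sum_j\tau_{kj}Y_{kj}$, with $N$ coefficients $\tau_{kj}\ge0$ in total. Put*
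$$\mathcal P=\prod_{k,j}(1-\tau_{kj}\partial_k),\qquad\mathcal P^*=\prod_{k,j}(1+\tau_{kj}\partial_k).$$
*Let $g:\mathbb R^m\to\mathbb R_+$ be Borel and nondecreasing, and suppose that $\tilde g(\boldsymbol z)=\mathrm Eg(\boldsymbol z+\boldsymbol\xi)$ is finite everywhere.*

*(i) One has $g=\mathcal P\tilde g$ in the sense of distributions.*

*(ii) Let $f,p$ be continuous, with $f=\mathcal Pp$ in the sense of distributions. Suppose that, on $\boldsymbol z+[-1,1]^m$, $f$ is $\kappa$-Lipschitz for the maximum norm and $|\tilde g-p|\le\eta\le1$. Then*
$$|g(\boldsymbol z)-f(\boldsymbol z)|\le(\kappa+c_0)\,\eta^{1/(N+1)},$$
*where $c_0$ depends only on $m$ and $\mathcal P$.*

*Proof.* (i) For $\varphi\in C_c^\infty(\mathbb R^m)$ and $\tau\ge0$,
$$\int_0^\infty e^{-u}(\varphi+\tau\partial_k\varphi)(\boldsymbol z-\tau u\boldsymbol e_k)\,du=-\big[e^{-u}\varphi(\boldsymbol z-\tau u\boldsymbol e_k)\big]_{u=0}^\infty=\varphi(\boldsymbol z).$$
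Applying this once for each factor gives $\mathrm E(\mathcal P^*\varphi)(\boldsymbol z-\boldsymbol\xi)=\varphi(\boldsymbol z)$. As $\tilde g$ is monotone, it is locally bounded. Fubini's theorem therefore yields
$$\int\tilde g\,\mathcal P^*\varphi=\int g(\boldsymbol z)\,\mathrm E(\mathcal P^*\varphi)(\boldsymbol z-\boldsymbol\xi)\,d\boldsymbol z=\int g\varphi.$$

(ii) We may assume $\eta>0$. Fix a smooth probability density $\varphi$ supported in $(0,1)^m$. For $0<a\le1$, let $\varphi_\pm(\boldsymbol w)=a^{-m}\varphi\{\pm(\boldsymbol w-\boldsymbol z)/a\}$. Then $\int|\mathcal P^*\varphi_\pm|\le c_0a^{-N}$. By monotonicity and (i),
$$g(\boldsymbol z)\le\int g\varphi_+=\int f\varphi_++\int(\tilde g-p)\mathcal P^*\varphi_+\le f(\boldsymbol z)+\kappa a+c_0\eta a^{-N}.$$
Using $\varphi_-$ gives the matching lower bound. Take $a=\eta^{1/(N+1)}$. ∎

The next three lemmas concern one cluster. We drop its index, write $m$ for its size, and set $L_t=L_t^{C_{\psi,\ell}}$. With $x_\vee=\max_ix_i$ and $tx_\vee<1$,
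$$L_t(\boldsymbol x)=t^{-1}h[\ell\{q(t\boldsymbol x)\}],\qquad x_\vee\le L_t(\boldsymbol x)\le t^{-1}h\{m\,q(tx_\vee)\}.\tag{A.2}$$

**Lemma A.2.** *If $h\in\mathcal R_\rho$ with $\rho\in[0,1]$, then $L_t\to\ell^*$. Conversely, if $\ell\ne\ell_\vee$ and $L_t$ converges pointwise, then $h\in\mathcal R_\rho$ for some $\rho\in[0,1]$.*

*Proof.* For $\rho>0$, the first claim is Proposition 6.1 of Charpentier et al. (2014). It follows from the equality in (A.2), because $q(tx)/q(t)\to x^{1/\rho}$. For $\rho=0$, it follows from the inequalities in (A.2).

For the converse, suppose that $L_t\to L$ and write $\ell(\boldsymbol x)=\mathrm E\max_ix_iW_i$. As $\ell\ne\ell_\vee$, there are $i,j$ with $\Pr(W_i\ne W_j)>0$. Put $f(c)=\ell(\boldsymbol e_i+c\boldsymbol e_j)$. This function is nondecreasing and $1$-Lipschitz, and $f(0)=1<f(1)$.

Let $G$ be the set of $c>0$ for which $\gamma(c)=\lim_{s\downarrow0}h(cs)/h(s)$ exists. By (3.1), such a limit is positive and finite. Hence $G$ is a multiplicative group and $\gamma$ is multiplicative on it. If $c\in G$, then (A.2) and locally uniform convergence give
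$$\frac{h\{f(c)s\}}{h(s)}=L_{h(s)}\Big(\boldsymbol e_i+\frac{h(cs)}{h(s)}\boldsymbol e_j\Big)\longrightarrow L\{\boldsymbol e_i+\gamma(c)\boldsymbol e_j\}.$$
Thus $f(G)\subset G$. In particular, $G$ contains $f(1)>1$.

Suppose that $G$ is not dense in $(0,\infty)$. Then $G=\{a^n:n\in\mathbb Z\}$ for some $a>1$. The numbers $f(a^{-n})$, $n\ge0$, belong to $\{1,a,a^2,\dots\}$, whose points are at least $a-1$ apart. However,
$$|f(a^{-n})-f(a^{-n-1})|\le a^{-n-1}(a-1)<a-1.$$
These numbers are therefore all equal. Letting $n\to\infty$ gives $f(1)=f(0)$, a contradiction.

So $G$ is dense, and the rest is the classical argument for monotone functions. Given $c>0$, take $c_1<c<c_2$ in $G$. All limit points of $h(cs)/h(s)$ lie in $[\gamma(c_1),\gamma(c_2)]$, and $\gamma(c_2)/\gamma(c_1)\le c_2/c_1$ by (3.1). This ratio can be made arbitrarily close to $1$, so $c\in G$. A monotone multiplicative function on $(0,\infty)$ is a power $c^\rho$, and (3.1) forces $\rho\in[0,1]$. ∎

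**Lemma A.3.** *Let $h\in\mathcal R_\rho$ and $\delta>0$, and consider the relation*
$$h(cs)/h(s)=c^\rho+O\{h(s)^\delta\},\qquad s\downarrow0.\tag{A.3}$$

*(i) If (A.3) holds for one $c>1$, it holds locally uniformly in $c\in(0,\infty)$. For $\rho>0$, it is equivalent to $h(s)=as^\rho[1+O\{h(s)^\delta\}]$ for some $a\in(0,\infty)$.*

*(ii) Relation (A.3) implies $\|L_t-\ell^*\|=O(t^\delta)$. The converse holds if $\ell\ne\ell_\vee$.*

*Proof.* (i) If $\rho=0$, iteration and (3.1) give $h(c^ns)/h(c^{-n}s)=1+O\{h(s)^\delta\}$ for each fixed $n$. The claim follows by monotonicity.

If $\rho>0$, let $w(s)=\log\{h(s)/s^\rho\}$. For some constant $c_1$ and all small $s$,
$$|w(s)-w(s/c)|\le c_1h(s)^\delta,\qquad h(s/c)\le c^{-\rho/2}h(s).$$
Summing a geometric series shows that $w(c^{-n}s)$ has a finite limit as $n\to\infty$, at distance $O\{h(s)^\delta\}$ from $w(s)$. Regular variation gives $w(c^{-n}s)-w(c^{-n}s')\to0$, so the limit does not depend on $s$. This proves the expansion of $h$. The expansion in turn implies (A.3) locally uniformly in $c$.

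(ii) For $\rho=0$, use the inequalities in (A.2) and (A.3) with $c=m$. For $\rho>0$, part (i) gives $q(v)=(v/a)^{1/\rho}\{1+O(v^\delta)\}$. By monotonicity and homogeneity of $\ell$,
$$\ell\{q(t\boldsymbol x)\}=(t/a)^{1/\rho}\ell(\boldsymbol x^{1/\rho})\{1+O(t^\delta)\}$$
uniformly on $[0,1]^m$. The value of $h$ at this point is $tL_t(\boldsymbol x)\le mt$. The expansion of $h$ then gives $L_t(\boldsymbol x)=\ell^*(\boldsymbol x)\{1+O(t^\delta)\}$.

Conversely, take $c=\ell(\boldsymbol 1)>1$. Then $L_{h(s)}(\boldsymbol 1)=h(cs)/h(s)$ and $\ell^*(\boldsymbol 1)=c^\rho$, so (A.3) holds for this $c$. ∎

For $v\in(0,1)$, define
$$B(v)=v^{-1}F\{q(v)/Z\}.$$
By (3.1), $\mathrm EB(v)=1$. When $h\in\mathcal R_\rho$, put
$$\omega(v)=\mathrm E|B(v)-A|\quad\text{if }\rho<1,\qquad \omega(v)=\mathrm E\min\{B(v),1\}\quad\text{if }\rho=1.$$

**Lemma A.4.** *If $h\in\mathcal R_\rho$, then $F(s)/h(s)\to\beta$ as $s\downarrow0$, and $\omega(v)\to0$ as $v\downarrow0$. Under (A.3), $\omega(v)=O(v^\epsilon)$ for some $\epsilon>0$.*

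For $\rho\in(0,1)$, the first limit also follows from Larsson and Nešlehová (2011, Theorem 2) and Breiman's lemma.

*Proof.* In view of (A.1), we can apply Lemma A.1(ii) in dimension one, at $z=0$, with $\xi=-\log Z$ and
$$g(z)=\frac{F(se^z)}{h(s)},\qquad\tilde g(z)=\frac{h(se^z)}{h(s)},\qquad p(z)=e^{\rho z},\qquad f(z)=\beta e^{\rho z}.$$
Here $N=m-1$, so
$$\Big|\frac{F(s)}{h(s)}-\beta\Big|=O\Big(\sup_{|z|\le1}\Big|\frac{h(se^z)}{h(s)}-e^{\rho z}\Big|^{1/m}\Big)\longrightarrow0.\tag{A.4}$$
With $s=q(v)$, it follows that almost surely
$$B(v)=\frac{F(s/Z)}{h(s/Z)}\cdot\frac{h(s/Z)}{h(s)}\longrightarrow\beta Z^{-\rho}=A.\tag{A.5}$$
If $\rho<1$, both $B(v)$ and $A$ have mean one, and Scheffé's lemma gives $\omega(v)\to0$. If $\rho=1$, then $A=0$ and bounded convergence applies.

Now assume (A.3), and work on the event $\{Z\ge v^{1/2}\}$. There, $h\le v^{1/2}$ on $[s,s/Z]$ by (3.1). By (A.4), the first factor in (A.5) is $\beta+O(v^\gamma)$, where $\gamma=\delta/(2m)$. Split $[s,s/Z]$ into $O\{\log(1/v)\}$ intervals whose endpoints have ratio at most $2$. By Lemma A.3(i), the second factor is $Z^{-\rho}[1+O\{v^{\delta/2}\log(1/v)\}]$. Thus, for a nonrandom constant $c_1$ and small $v$,
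$$|B(v)-A|\le c_1v^\gamma Z^{-\rho}\qquad\text{on }\{Z\ge v^{1/2}\}.$$
If $\rho<1$, equality of the means gives
$$\omega(v)=2\mathrm E\{A-B(v)\}_+\le2c_1v^\gamma\mathrm EZ^{-\rho}+2\mathrm E(A;Z<v^{1/2})=O(v^\gamma+v^{(1-\rho)/2}).$$
If $\rho=1$, the bound $\min(x,1)\le\sqrt x$ gives
$$\omega(v)\le(c_1v^\gamma)^{1/2}\mathrm EZ^{-1/2}+\Pr(Z<v^{1/2})=O(v^{\gamma/2}+v^{1/2}).\qquad∎$$

The last lemma compares $C_0$ with $Q$, with an error that does not depend on $Q$. Put $J_t(\boldsymbol y)=\mathrm EM_t(\boldsymbol y\boldsymbol A)$. Both $M_t$ and $J_t$ satisfy (2.1).

**Lemma A.5.** *Under Assumption 4.1, for $t\in(0,1)$ and $\boldsymbol y\in[0,1]^K$,*
$$\Big|L_t^{C_0}(\boldsymbol y)-J_t\{(y_k)_{k\in\mathcal D}\}-\sum_{k\notin\mathcal D}y_k\Big|\le K\sum_{k=1}^K\sup_{0<v\le t}\omega_k(v).$$

*Proof.* By continuity, we may assume that all $y_k>0$. Let
$$\Omega_k=\{R_kZ_k\le q_k(ty_k)\}=\{T_k\le ty_kB_k(ty_k)\}.$$
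Then $\Pr(\Omega_k)=ty_k$ and $tL_t^{C_0}(\boldsymbol y)=\Pr(\bigcup_k\Omega_k)$.

Let $k\notin\mathcal D$ and $l\ne k$. The event $\Omega_l$ is independent of $Z_k$, so
$$\Pr(\Omega_k\cap\Omega_l\mid Z_k)\le\min\{ty_kB_k(ty_k),ty_l\}\le t\min\{B_k(ty_k),1\}.$$
Hence $\Pr(\Omega_k\cap\Omega_l)\le t\,\omega_k(ty_k)$. Bonferroni's inequalities give
$$0\le\Pr\Big(\bigcup_{k\in\mathcal D}\Omega_k\Big)+t\sum_{k\notin\mathcal D}y_k-\Pr\Big(\bigcup_{k=1}^K\Omega_k\Big)\le tK\sum_{k\notin\mathcal D}\omega_k(ty_k).$$
Finally, conditioning on $(Z_k)_{k\in\mathcal D}$ shows that
$$t^{-1}\Pr\Big(\bigcup_{k\in\mathcal D}\Omega_k\Big)=\mathrm EM_t\big[\{y_kB_k(ty_k)\}_{k\in\mathcal D}\big].$$
By (2.1), this differs from $J_t\{(y_k)_{k\in\mathcal D}\}$ by at most $\sum_{k\in\mathcal D}\omega_k(ty_k)$. ∎

### A.2. Proof of Theorem 4.1

(a) Since $M_t(\boldsymbol y\boldsymbol A)\le\sum_{k\in\mathcal D}y_kA_k$, dominated convergence gives $J_t\to L_0$. By Lemmas A.4 and A.5,
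$$L_t^{C_0}(\boldsymbol y)\longrightarrow L_0\{(y_k)_{k\in\mathcal D}\}+\sum_{k\notin\mathcal D}y_k\tag{A.6}$$
on $[0,1]^K$. By (2.1), the convergence holds locally uniformly on $\mathbb R_+^K$. Lemma A.2 gives $L_t^{C_k}\to\ell_k^*$, and $\ell_k^*=\ell_k$ for $k\notin\mathcal D$. Substitution in (3.2) proves (4.2).

(b) The copulas $C_0,C_1,\dots,C_K$ are margins of $C$, so each has an attractor. The first claim follows from Lemma A.2.

Suppose now that Assumption 4.1 holds and that $\mathcal D$ is nonempty. By Lemmas A.4 and A.5, $J_t$ converges on $[0,1]^{\mathcal D}$, and hence on $\mathbb R_+^{\mathcal D}$ by scaling. Call the limit $J$.

The functions $M_t$ are equi-Lipschitz and vanish at the origin. By the Arzelà–Ascoli theorem, every sequence $t_n\downarrow0$ has a subsequence along which $M_t$ converges locally uniformly. Let $M$ be such a limit. Dominated convergence gives $\mathrm EM(\boldsymbol y\boldsymbol A)=J(\boldsymbol y)$. Put
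$$g(\boldsymbol z)=M(\boldsymbol\beta e^{\boldsymbol z}),\qquad\boldsymbol\beta=(\beta_k)_{k\in\mathcal D},\qquad\xi_k=-\rho_k\log Z_k.$$
Then $\tilde g(\boldsymbol z)=J(e^{\boldsymbol z})$. By (A.1) and Lemma A.1(i),
$$M(\boldsymbol\beta e^{\boldsymbol z})=\prod_{k\in\mathcal D}\prod_{j=1}^{d_k-1}\Big(1-\frac{\rho_k}j\frac\partial{\partial z_k}\Big)J(e^{\boldsymbol z})\tag{A.7}$$
in the sense of distributions. Since $M$ is continuous and $\beta_k>0$ for $k\in\mathcal D$, this determines $M$ from $J$. All subsequential limits therefore coincide, and Assumption 4.2 holds.

(c) In the setting of (a), $J=L_0$. The substitution $\boldsymbol y=e^{\boldsymbol z}$ turns (A.7) into (4.3).

The equivalence stated at the start of the theorem follows from (a) and (b). ∎

### A.3. Proof of Theorem 4.2

By Theorem 4.1, both assumptions hold and $L$ is given by (4.2). The final assertion of Theorem 4.2 follows from Lemma A.3(i). Call an error *polynomial* if it is $O(t^\epsilon)$ for some $\epsilon>0$. By the scaling in (2.1), a polynomial error on the unit cube is polynomial on every bounded cube. The steps involving $M_t$ are vacuous if $\mathcal D$ is empty.

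Assume (i) and (ii). Choose $\epsilon\in(0,\delta]$ with $\rho_k(1+\epsilon)<1$ for all $k\in\mathcal D$. Since $\|M_u-M\|\le K$, there is a constant $c_1$ with $\|M_u-M\|\le c_1u^\epsilon$ for all $u>0$. With $A_\vee=\max_{k\in\mathcal D}A_k$, scaling gives
$$\|J_t-L_0\|\le\mathrm E\big(A_\vee\|M_{tA_\vee}-M\|\big)\le c_1t^\epsilon\,\mathrm EA_\vee^{1+\epsilon}.$$
The last moment is finite by (4.1). By Lemmas A.4 and A.5, the error in (A.6) is polynomial. By Lemma A.3, so is each $\|L_t^{C_k}-\ell_k^*\|$. Now (3.2) and (2.1) show that $\|L_t^C-L\|$ is polynomial.

Conversely, suppose that $\|L_t^C-L\|$ is polynomial. The same is then true for the margins $C_0,C_1,\dots,C_K$. Lemma A.3 gives (i). Lemmas A.4 and A.5 then show that $J_t-L_0$ is polynomial on bounded cubes.

Apply Lemma A.1(ii), with $\boldsymbol\xi$ as in Section A.2, to
$$g(\boldsymbol z)=M_t(\boldsymbol\beta e^{\boldsymbol z}),\quad\tilde g(\boldsymbol z)=J_t(e^{\boldsymbol z}),\quad f(\boldsymbol z)=M(\boldsymbol\beta e^{\boldsymbol z}),\quad p(\boldsymbol z)=L_0(e^{\boldsymbol z}).$$
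Here $f=\mathcal Pp$ by (A.7). Let $\boldsymbol\beta e^{\boldsymbol z}\in(0,1]^{\mathcal D}$. On $\boldsymbol z+[-1,1]^{\mathcal D}$, the function $f$ is $eK$-Lipschitz and $|\tilde g-p|$ is polynomial, uniformly in such $\boldsymbol z$. Thus $M_t-M$ is polynomial uniformly on $(0,1]^{\mathcal D}$, and on its closure by continuity. This is (ii), after decreasing $\delta$ if necessary. ∎

### A.4. Proofs of Corollaries 4.1 and 4.2 and Proposition 4.1

**Proof of Corollary 4.1.** We use two known facts. Let $Y,V$ be independent and positive, and let the tail of $Y$ be regularly varying with index $-\rho$. Then so is the tail of $YV$ if $\mathrm EV^{\rho+\epsilon}<\infty$ for some $\epsilon>0$ (Breiman, 1965). The same holds if the tail of $V$ is regularly varying with index $-\rho$ (Embrechts and Goldie, 1980).

Take $Y=1/R_k$ and $V=1/Z_k$, so that $\Pr(YV>x)=h_k(1/x)$. As observed by CPFN, this gives $h_k\in\mathcal R_{\rho_k}$ on $\mathcal D_1$ and $h_k\in\mathcal R_1$ on $\mathcal D_3$. On $\mathcal D_2$, monotone convergence in (2.2) gives $h_k(s)/s\to(d_k-1)\mathrm E(1/R_k)\in(0,\infty)$. So Assumption 4.1 holds with $\mathcal D=\mathcal D_1$, and the continuous margins of $1/\boldsymbol X$ lie in the stated Fréchet domains.

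Let $M(\boldsymbol y)=\mathrm E\max_ky_kW_k$, and fix $\boldsymbol y\in(0,\infty)^{\mathcal D}$. By hypothesis, there are thresholds $r_{nk}$ such that
$$y_{nk}:=n\Pr(R_k<r_{nk})\to y_k,\qquad n\Pr(R_k<r_{nk}\text{ for some }k\in\mathcal D)\to M(\boldsymbol y).$$
The second quantity equals $M_{1/n}(\boldsymbol y_n)$. By (2.1), $M_{1/n}\to M$ locally uniformly. Writing $M_t(\boldsymbol y)=(nt)^{-1}M_{1/n}(nt\boldsymbol y)$ with $n=\lceil1/t\rceil$ gives Assumption 4.2. Theorem 4.1(a) therefore applies to $C$, which is the copula of $1/\boldsymbol X$.

It remains to rewrite (4.2). For $k\in\mathcal D_1$ and $u>0$,
$$\Pr\Big(\max_ix_{ki}S_{ki}^{-\rho_k}<u\Big)=\big\{1-u^{-1/\rho_k}\ell_k(\boldsymbol x_k^{1/\rho_k})\big\}_+^{d_k-1}=\Pr\{\ell_k^*(\boldsymbol x_k)Z_k^{-\rho_k}<u\}.$$
The stated formula follows from independence and the identity $\beta_k=1/b_k$. ∎

**Proof of Corollary 4.2.** Write $M(\boldsymbol y)=\mathrm E\max_ky_kW_k$, and set
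$$\Lambda(x,y)=x+y-M(x\boldsymbol e_k+y\boldsymbol e_l)=\mathrm E\min(xW_k,yW_l).$$
Then $\lambda_R=\Lambda(1,1)$, and (4.2) gives $\lambda=2-L_0(\boldsymbol e_k+\boldsymbol e_l)=\mathrm E\Lambda(A_k,A_l)$. Moreover,
$$\Lambda(x,y)\le x\,\mathrm E(W_k;W_k\le W_l)+y\,\mathrm E(W_l;W_l<W_k),$$
and the two coefficients sum to $\lambda_R$. Together with monotonicity and homogeneity, this shows that for some $w\in[0,1]$,
$$\lambda_R\min(x,y)\le\Lambda(x,y)\le\min[x,y,\lambda_R\{wx+(1-w)y\}].$$
Taking expectations at $(A_k,A_l)$ proves the bounds.

Now fix any $w\in[0,1]$, and let $\Lambda'$ be a convex combination of the two bounding functions. It is concave and homogeneous, lies between $0$ and $\min(x,y)$, and equals $\lambda_R$ at $(1,1)$. So $x+y-\Lambda'(x,y)$ is a bivariate stdf. Give $(1-T_k,1-T_l)$ the corresponding extreme-value copula, and take the other components of $\boldsymbol T$ independent. With $w$ a maximizer, these choices attain every value in the interval. ∎

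**Proof of Proposition 4.1.** Let
$$p(t)=\Pr\{X_{ki}\le q_k(t),X_{lj}\le q_l(t)\},\qquad r(t)=\Pr\{R_k\le q_k(t),R_l\le q_l(t)\}.$$
Then $p(t)=\Pr(U_{ki}>1-t,U_{lj}>1-t)$. Since $S_{ki},S_{lj}\le1$, we have $r(t)\le p(t)$.

Let $1<c<1/t$. By (3.1), $cq_k(t)\le q_k(ct)$. Hence $X_{ki}\le q_k(t)$ and $R_k>q_k(ct)$ together force $S_{ki}<1/c$. This last event has probability at most $(d_k-1)/c$ and is independent of $X_{lj}$. The same holds with the two clusters exchanged, so
$$p(t)\le r(ct)+(d_k+d_l-2)\,t/c.$$
If $r(t)=o(t)$, divide by $t$, let $t\downarrow0$, and then let $c\to\infty$ to obtain $p(t)=o(t)$.

Finally, if $h_k\in\mathcal R_1$, then $\beta_k=0$, and Lemma A.4 gives $r(t)\le F_k\{q_k(t)\}=o(t)$. ∎
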